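# Finite-time Concurrent Learning without Estimator Memory: Almost-sure Constructions for Two or More Outputs, and Regularity Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a discrete-time concurrent learning law can reach the true parameters exactly when it stores only its estimate and its gain is chosen without seeing the recorded data. The setting is a fixed data stack with known eigenvalue bounds, zero approximation error and exact arithmetic. With $N$ basis functions and $n\ge2$ outputs, the answer is yes, up to a null set. One static Borel gain terminates in at most $2+\lceil (N+1)/n\rceil$ steps for every admissible stack and almost every initial error. This is within two steps of a lower bound for laws with unlimited memory. Continuous time-varying gains give global exponential stability, together with finite-time convergence for almost every stack and initial error. Much more regularity is impossible. Finite-time convergence occurs only on a null set if the gains are differentiable almost everywhere, or if $n\le2$ and they are locally Hölder with any exponent. In particular, the exact convergence claimed for two earlier finite-time concurrent learning laws does not hold.

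## I. Introduction

Concurrent learning replays recorded data, so that a rank condition can replace persistence of excitation [1]. In continuous time, non-Lipschitz or unbounded gains turn its exponential convergence into fixed-time or prescribed-time convergence [2], [3].

Tatari, Panayiotou and Polycarpou [4] proposed two discrete-time finite-time concurrent learning (FTCL) laws, one with a normalized gain and one with a signed-power gain. When the minimum functional approximation error (MFAE) is zero, both are claimed to converge exactly for every sufficiently small learning rate. Their appeal is their structure. The estimate is the only state, the stack enters through matrix products, and tuning needs only eigenvalue bounds. Related Lyapunov conditions for fixed-time stability appear in [5].

Other exact estimators give up this structure. The estimators of [6] carry auxiliary states, and the hybrid estimator of [7] runs two estimates and inverts a difference of transition matrices.

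There is a natural objection to exact convergence without memory. To cancel the error, a law must know how strongly the error responds to an update. Measuring that response takes two consecutive errors, and a memoryless law sees only one. This paper shows that the objection fails when there are two outputs. A suitable update moves almost every error into a set of measure zero, whose points reveal where they came from.

The construction descends from the sets of Nikodym [8] and Davies [9], and its compression step is a form of the venetian-blind argument [9], [10]. In three dimensions, Larman [11] found disjoint segments whose end points have positive measure, and a full-measure version is given in [12]. A point on such a segment identifies the segment, which is the idea used here. Lemma 2 achieves this identification in the plane, with crossings allowed. Signalling through the state is also an old idea in control [13].

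The contributions are as follows.

1. For $n\ge2$, a static Borel gain terminates in a fixed number of steps for every admissible stack and almost every initial error. This number is within two of the optimum for laws with unlimited memory.
2. For $n\ge2$, continuous time-varying gains give global exponential stability and almost-sure finite-time convergence.
3. Almost-everywhere differentiability rules out finite-time convergence outside a null set. For $n\le2$, so does Hölder continuity. The second statement uses the Kakeya estimate of Wang and Zahl [14]. The closest earlier result that I know concerns a single Kakeya map with large Hölder exponent [15].

The constructions are existence results that need unlimited precision. They are not proposed as algorithms.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|A|$ is the Lebesgue measure of a set $A$. "Null" and "a.e." refer to Lebesgue measure. $G^{ij}$ is an entry of $G$, and $\mathbf e_i$ is a standard basis vector.

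## II. Problem Formulation and Preliminaries

### A. Preliminaries

**Definition 1.** A map is *locally Hölder* if on each bounded set it is Hölder continuous with some positive exponent.

**Fact 1** ([16]). The set of finite lists of real numbers is Borel isomorphic to the Cantor set.

**Fact 2** (Lusin and Tietze). Given a finite Borel measure and $\epsilon>0$, a Borel map between Euclidean spaces agrees with a continuous map outside a set of measure less than $\epsilon$.

**Lemma 1** ([14, Theorem 1.2], direction-separated case). For every $\eta>0$ there is $\kappa>1$ such that the following holds for all sufficiently small $r>0$. Let $T_1,\dots,T_m$ be $r$-neighborhoods of unit segments, contained in the unit ball of $\mathbb R^3$, with $r$-separated directions. If $Y_i\subset T_i$ are measurable and $|Y_i|\ge\lambda|T_i|$, then
$$\Big|\bigcup_iY_i\Big|\ge r^{\eta}\lambda^{\kappa}\sum_i|T_i|.$$

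### B. Problem Formulation

In [4], a plant with $n$ states and $N$ basis functions is written as a linear regression with $n$ outputs and unknown parameter $\Theta^*\in\mathbb R^{N\times n}$. The stack $M=[\bar d(\tau_1),\dots,\bar d(\tau_P)]$ holds recorded regressors of norm less than one. With $\tilde\Theta=\hat\Theta-\Theta^*$, the replayed residuals are
$$e_h(k)=\tilde\Theta^T(k)\bar d(\tau_h)-\bar\varepsilon(\tau_h),$$
where $\bar\varepsilon$ is the filtered approximation error. Time is counted from the completion of the stack.

**Assumption 1.** The stack is fixed, $\bar\varepsilon=0$, and arithmetic is exact. For known constants $0<a<b$, the matrix $S=MM^T$ belongs to
$$\mathcal S=\{S=S^T:\ aI\le S\le bI\}.$$

The replay signal is $G_k=\sum_h\bar d(\tau_h)e_h^T(k)=S\tilde\Theta(k)$.

**Definition 2.** A *memoryless law* is an update
$$\hat\Theta(k+1)=\hat\Theta(k)-\Phi_k(G_k),$$
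where the gains $\Phi_k:\mathbb R^{N\times n}\to\mathbb R^{N\times n}$ are Borel maps chosen before the stack is known. The law is *static* if $\Phi_k$ does not depend on $k$.

Under such a law,
$$G_{k+1}=G_k-S\,\Phi_k(G_k),\tag{1}$$
and $G_k=0$ exactly when $\hat\Theta(k)=\Theta^*$. The objective is to determine when (1) can reach zero although $S$ is unknown.

**Remark 1.** The replay part of FTCL Method 1 in [4] has the gain $\gamma\xi_C\big(G+G/(\beta+\|G\|)\big)$. FTCL Method 2 applies its gain to $M^T\tilde\Theta$ and then multiplies by $M$. For $P=N$, the matrix $M^T\tilde\Theta$ obeys (1) with $M^TM\in\mathcal S$ in place of $S$. The results below therefore cover both forms.

## III. Memoryless Finite-time Learning Laws

Let $n\ge2$. Both laws rest on the following lemma, which is proved in the Appendix.

**Lemma 2.** Let $J\subset(0,\infty)$ be a compact interval. There are a Borel function $u:\mathbb R^2\to[-2,2]$, a null Borel set $\mathcal N\subset\mathbb R^2$ and a Borel function $\sigma:\mathcal N\to J$ with the following property. For every $s\in J$ and a.e. $x\in\mathbb R^2$, the point
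$$P_s(x)=x+s\,(1,u(x))$$
lies in $\mathcal N$, and $\sigma(P_s(x))=s$.

One update of two entries in the first row of $G$ thus reveals $S^{11}$. Once $S^{11}$ is known, any value can be written exactly into $G^{11}$, and that entry can serve as storage.

Fix $\rho>0$ and apply Lemma 2 with $J=[\rho a,\rho b]$. Let $\mathcal C\subset[0,1/2]$ be a null Cantor set, and let "code" be a Borel isomorphism from finite lists of reals onto $\mathcal C$. Each point of the null set $Z=\rho(\mathbb Z+\mathcal C)$ then carries a list.

Put $m=\lceil(N+1)/n\rceil$. For $1\le k\le m$, let $\Pi_k\in\mathbb R^{N\times n}$ have $l$-th column $\mathbf e_{(k-1)n+l-1}$, read as zero when the index is outside $\{1,\dots,N\}$. Every basis vector of $\mathbb R^N$ is a column of some $\Pi_k$. The first two columns of $\Pi_1$ are $0$ and $\mathbf e_1$.

*Law A (static).* Set $\Phi(0)=0$. For $G\ne0$, write $x=(G^{11},G^{12})$ and distinguish three cases.

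1. If $G^{11}\notin Z$ and $x\notin\mathcal N$, set $\Phi(G)=-\rho\,\mathbf e_1\,(1,u(x),0,\dots,0)$.
2. If $G^{11}\notin Z$ and $x\in\mathcal N$, put $\hat s=\sigma(x)/\rho$. If $N=1$, set $\Phi(G)=G/\hat s$. Otherwise put $G_1=G$ and perform probe $1$.
3. If $G^{11}\in Z$, read the list $(\hat s,G_1,\dots,G_{k-1})$ that it carries and put $G_k=G$. If $k\le m$, perform probe $k$. If $k=m+1$, recover $S$ from (3) below and set $\Phi(G)=S^{-1}G$.

Probe $k$ is the update
$$\Phi(G)=-\rho\,\Pi_k+w_k\mathbf e_1\mathbf e_1^T,\qquad w_k=\frac{G_k^{11}+\rho\,(S\Pi_k)^{11}-z_k}{\hat s},\tag{2}$$
where
$$z_k=\rho\big(\lfloor G_k^{11}/\rho\rfloor+\operatorname{code}(\hat s,G_1,\dots,G_k)\big).$$

The matrix $S$ in these formulas is computed from the list. One has $(S\Pi_1)^{11}=0$. For $k\ge2$, symmetry makes $(S\Pi_k)^{11}$ either zero or an entry of $S\mathbf e_1$, and $S\mathbf e_1$ is read from the second column of $(G_2-G_1)/\rho$. The other columns of $S$ are read from
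$$\rho\,S\Pi_k=G_{k+1}-G_k+w_kS\mathbf e_1\mathbf e_1^T.\tag{3}$$
Wherever a list is malformed or a formula is undefined, set $\Phi(G)=0$.

*Law B (continuous).* This law runs in rounds of equal length. Each round applies a continuous modification of a translate of Law A, followed by linear steps $\Phi_k(G)=G/b$. The modifications are specified in the proof of Theorem 2.

**Remark 2.** Law A receives nothing except the current $G$. Its last step inverts a matrix that it has recovered from $G$, so no computational saving is claimed.

## IV. Finite-time Convergence Analysis and Lower Bounds

Assumption 1 is in force, and all proofs are in the Appendix. Let
$$K_0=2\ \text{ if } N=1,\qquad K_0=2+\lceil(N+1)/n\rceil\ \text{ if } N\ge2.$$

**Theorem 1.** Let $n\ge2$. Under Law A, for every $S\in\mathcal S$ and a.e. $G_0$,
$$G_k=0\quad(k\ge K_0),\qquad \|G_k-G_0\|\le C\rho\quad(k<K_0),$$
where $C$ depends only on $N,n,a,b$.

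**Remark 3.** Suppose that $\hat\Theta(0)$ is drawn from any density, independently of the stack. Then $G_0$ has a density, so Law A succeeds with probability one for every $\Theta^*$ and every admissible stack.

If instead $0<\max_h\|\bar\varepsilon(\tau_h)\|\le b_{\bar\varepsilon}$, the replay signal still obeys (1). The law then stops at the least-squares fit to the stack, which is within $Pb_{\bar\varepsilon}/a$ of $\Theta^*$.

**Theorem 2.** Let $n\ge2$, and let $\mu$ be a Borel probability measure for $(S,G_0)$. There are an integer $T$, depending only on $N,n,a,b$, and continuous gains $\Phi_k$ with $\Phi_k(0)=0$, such that:

1. for every $S\in\mathcal S$ and every $G_0$,
$$\|G_k\|\le2(1+b/a)^{K_0}\,2^{-k/T}\|G_0\|;$$
2. $\mu\{G_{jT}\ne0\}\le2^{-j}$ for all $j\ge1$.

If $\mu$ has a positive density, these gains reach zero in finite time for a.e. $(S,G_0)$.

The next theorem shows that the irregularity of these gains cannot be avoided.

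**Theorem 3.** For a memoryless law, the set of $(S,G_0)$ for which (1) ever reaches zero is null in each of the following cases:

1. each $\Phi_k$ is differentiable a.e.;
2. $n\le2$ and each $\Phi_k$ is locally Hölder.

Moreover, let $F_k:\mathbb R^p\to\mathbb R^p$ be any Borel maps that are differentiable a.e. For all but countably many $\gamma>0$, the recursion
$$v_{k+1}=v_k-\gamma F_k(v_k)\tag{4}$$
reaches zero only from a null set of initial values.

**Remark 4.** For any fixed data sequence, both laws of [4] have the form (4), current-data term included, with $\gamma$ the learning rate. Hence the zero-MFAE parts of Theorems 1 and 2 of [4] are false.

The proof of the first uses $\beta+\|S\tilde\Theta\|\le(\eta+1)\|S\tilde\Theta\|$, which fails for fixed $\eta$ as $\tilde\Theta\to0$. The proof of the second bounds a power $2\gamma_1$ of the error by the power $1+\gamma_1$, which also fails near zero.

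The last theorem concerns the number of steps and the role of the second output.

**Theorem 4.**

1. Let each update be any Borel function of the whole history $G_0,\dots,G_k$. Then, for a.e. $(S,G_0)$, one has $G_k\ne0$ for all $k<1+\lceil N/n\rceil$.
2. If $N=n=1$, then under any memoryless law $G_2\ne0$ for a.e. $(S,G_0)$.

**Remark 5.** By part 1, unlimited memory saves at most two steps over Law A, and none when $N=1$. By part 2, two outputs are necessary for two-step convergence with $N=1$.

## V. Illustrative Example

Laws A and B involve infinitely many scales and are not simulated. The failure of the earlier laws can be checked by hand.

Consider $x(k+1)=\theta^*u(k)$ with filter pole zero. Apply one nonzero input, followed by zeros. The stack is a scalar with $S=s>0$, and the current regressor vanishes afterwards. FTCL Method 1 gives
$$G_{k+1}=\Big[1-\gamma\xi_Cs\Big(1+\frac1{\beta+|G_k|}\Big)\Big]G_k.$$
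For small $\gamma$, the learning-rate condition of [4] holds and the bracket lies in $(0,1)$. No nonzero error ever reaches zero.

FTCL Method 2 gives
$$e_{k+1}=e_k-c\,|e_k|^{\gamma_1}\operatorname{sign}(e_k),\qquad c=\bar\gamma\bar\xi_Cs.$$
Here $|e_{k+1}|>|e_k|$ whenever $0<|e_k|<(c/2)^{1/(1-\gamma_1)}$, so the origin repels.

## VI. Conclusion

With at least two outputs and exact arithmetic, concurrent learning can terminate almost surely without estimator memory. A static Borel gain does so in nearly the optimal number of steps, and continuous time-varying gains do so with global exponential stability. Gains that are differentiable a.e. cannot, and neither can Hölder gains with at most two outputs.

Three questions are left open: whether the exceptional null set can be removed, whether one output suffices with more steps, and whether Hölder gains also fail for $n\ge3$.

## VII. Appendix: Proofs

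### Proof of Lemma 2

In this proof write $J=[a,b]$, enlarging $J$ if it is a single point, and write $x=(t,y)$. A *slope field* $v$ assigns to $x$ the line through $x$ of slope $v(x)$. Put $P^v_s(x)=x+s(1,v(x))$.

Tile the plane by half-open *base squares* of side $a/2$. To a base square with left edge $t_0$, attach the interval
$$H=[t_0+a,\ t_0+b+a/2].$$
For $x$ in the square, the abscissa of $P^v_s(x)$ lies in $H$, and $a/2\le h-t\le2b$ for all $h\in H$.

A *pencil* is the family of lines through an apex $(h,c)$, with $h\in H$, whose slopes lie in a compact interval $\Lambda$. Its *weight* is $|\Lambda|$. A field on a Borel subset of a base square is *elementary* if the subset has a finite Borel partition such that the lines of each piece belong to one pencil. The weight of the field is the sum of the weights of these pencils.

*Step 1: elementary fields do not concentrate area.* Let $v$ be elementary on a base square $B$, and let $\epsilon>0$. We claim that there is $\eta>0$ such that
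$$|O|\le\eta\quad\Longrightarrow\quad|\{x\in B:P^v_s(x)\in O\}|\le\epsilon\quad\text{for all }s\in J.\tag{5}$$
On a piece with apex $(h,c)$,
$$P_s^v(t,y)=\Big(t+s,\ c+(y-c)\frac{h-t-s}{h-t}\Big).$$
The strip $|h-t-s|<\zeta$ meets $B$ in area at most $a\zeta$. Outside this strip, Fubini's theorem bounds the area of the preimage of $O$ by $2b|O|/\zeta$. There are finitely many pieces, so choosing $\zeta$ and then $\eta$ proves (5).

*Step 2: moving the apexes.* Given $h'\in H$ and a mesh $w>0$, define the following operation on an elementary field. Leave pieces with $h=h'$ unchanged. On the other pieces, take the ordinate of the line of $x$ at abscissa $h'$ and round it down to $w\mathbb Z$. Replace the line by the one joining $x$ to the rounded point. This lowers the slope by at most $2w/a$.

Consider one pencil, and let $d=|h'-h|>0$. The ordinates before rounding are $c+(h'-h)v(x)$, so at most $d|\Lambda|/w+2$ rounded values occur. For each of them, the old slopes lie in an interval of length $w/d$. The new slopes therefore lie in an interval of length $w/d+2w/a$.

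The new field is thus elementary, with all apexes at abscissa $h'$. The pencils replacing the given one have total weight at most
$$(d|\Lambda|+2w)\Big(\frac1d+\frac2a\Big)\ \longrightarrow\ \Big(1+\frac{2d}a\Big)|\Lambda|\qquad(w\to0).\tag{6}$$

*Step 3: compression.* Let $v$ be elementary of weight $W$ on a subsquare $D$, and let $\eta,\eta'>0$. We claim that there are an elementary field $v'$ on $D$ with $|v'-v|\le\eta'$ and a compact set $Y$ with $|Y|<\eta$ such that
$$P_s^{v'}(D)\subset Y\quad\text{for all }s\in J.$$

Take an integer $g\ge1$, and put $d=|H|/g$ and $h_i=\min H+id$. Apply Step 2 successively at $h_0,\dots,h_g$. By (6), for sufficiently small meshes every resulting weight is at most
$$W_*=1+e^{4|H|/a}W,$$
which does not depend on $g$.

After the operation at $h_i$, the part of the pencils in the slab $|t-h_i|\le d$ is compact and has area at most $2d^2W_*$. Choose a compact neighborhood $Y_i$ of it with area at most $3d^2W_*$. Take all later meshes so small that the portions of the lines in this slab stay in $Y_i$. Also take the meshes so small that the total change of slope is at most $\eta'$.

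The slabs cover $H$, so $Y=\bigcup_iY_i$ contains all the required points. Its area is at most $3(g+1)|H|^2W_*/g^2$, which is less than $\eta$ for large $g$.

*Step 4: iteration.* On each base square with lower left corner $(t_0,y_0)$, let $v_0$ point to the apex $(t_0+a,y_0)$. Then $|v_0|\le1$. Let $D_1,D_2,\dots$ list all half-open dyadic subsquares of base squares, each infinitely often. Let $B_r$ be increasing finite unions of base squares that exhaust the plane.

Suppose that $v_{r-1}$ is elementary on each base square. By Step 1, choose $\eta_r\le2^{-r}$ such that
$$|O|\le\eta_r\quad\Longrightarrow\quad|\{x\in B_r:P_s^{v_{r-1}}(x)\in O\}|\le2^{-r}\quad\text{for all }s\in J.\tag{7}$$
Apply Step 3 on $D_r$ with $\eta=\eta_r$, and leave the field unchanged elsewhere. This gives $v_r$ and a compact set $Y_r$. Choose $\delta_r>0$ so that the closed $2\delta_r$-neighborhood $O_r$ of $Y_r$ has area at most $\eta_r$. Let $A_r$ be its closed $\delta_r$-neighborhood.

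At stage $r$, limit the change of slope to the minimum of $2^{-r}$ and the numbers $2^{i-r}\delta_i/b$ with $i<r$. Then $v_r$ converges uniformly to a Borel function $u$ with $|u|\le2$, and
$$\|P_s-P_s^{v_r}\|\le\delta_r\quad\text{everywhere}.$$

It follows that $P_s(D_r)\subset A_r$. If $x\notin D_r$ and $P_s(x)\in A_r$, then $P_s^{v_{r-1}}(x)=P_s^{v_r}(x)\in O_r$. By (7),
$$|\{x\in B_r\setminus D_r:P_s(x)\in A_r\}|\le2^{-r}.\tag{8}$$

*Step 5: decoding.* For each dyadic subsquare $D$, let $A_D$ be the intersection of the sets $A_r$ with $D_r=D$. It is compact and null, and it contains $P_s(D)$. By (8), the set $\{x\notin D:P_s(x)\in A_D\}$ is null for each $s$.

There are countably many squares. Hence, for each $s$ and a.e. $x$,
$$P_s(x)\in A_D\iff x\in D\qquad\text{for all }D.\tag{9}$$
Put $\mathcal N=\bigcup_DA_D$. For $(\tau,z)\in\mathcal N$, define
$$\sigma(\tau,z)=\tau-\sup\{\text{left edge of }D:(\tau,z)\in A_D\},$$
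replacing the value by $\min J$ if it is not in $J$. This function is Borel. When (9) holds, the supremum at $P_s(t,y)$ equals $t$, so $\sigma(P_s(x))=s$. ∎

### Proof of Theorem 1

The cases defining Law A are Borel sets and its formulas are Borel, so the gain is Borel. Fix $S\in\mathcal S$, and note that $s=S^{11}\in[a,b]$. For a.e. $x=(G_0^{11},G_0^{12})$,
$$x\notin\mathcal N,\qquad G_0^{11}\notin Z,\qquad G_0^{11}+\rho s\notin Z,\qquad \sigma(P_{\rho s}(x))=\rho s.\tag{10}$$
Assume (10). A trajectory that reaches zero earlier than described below stays there.

Case 1 applies at time $0$ and moves $x$ to $P_{\rho s}(x)\in\mathcal N$. Case 2 therefore applies at time $1$, with $\hat s=s$. If $N=1$, then $G_2=0$.

Let $N\ge2$. Suppose that probe $k$ is performed at time $k$ with the true list. By (1) and (2),
$$G_{k+1}=G_k+\rho S\Pi_k-w_kS\mathbf e_1\mathbf e_1^T,\qquad G_{k+1}^{11}=z_k.$$
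So case 3 applies at time $k+1$ and reads the true list. The displayed identity also justifies (3) and the rule for reading $S\mathbf e_1$. Each $w_i$ can be recomputed from the list.

By induction, $S\Pi_1,\dots,S\Pi_m$ are known at time $m+1$. These determine $S$, and so $G_{m+2}=0$.

Finally, $|z_k-G_k^{11}|\le\rho$ gives $|w_k|\le\rho(1+b)/a$. Every update before the last therefore has norm $O(\rho)$, which gives the transient bound. ∎

### Proof of Theorem 2

We first show that for any probability measure $\nu$ on $(S,G_0)$ there is a continuous static gain $\Phi$ such that
$$\|\Phi(G)\|\le\|G\|/a,\qquad\nu\{G_{K_0}=0\}\ge1/2.\tag{11}$$

For $\omega\in\mathbb R^2$, let $\Omega$ have $\omega$ in positions $(1,1)$ and $(1,2)$, and zeros elsewhere. Define $\Phi^\omega$ by running Law A on $G+\Omega$, except that the final step and the rule $\Phi(0)=0$ refer to $G$ itself. The proof of Theorem 1 applies whenever $x+\omega$ satisfies (10). For each $(S,G_0)$, this holds for a.e. $\omega$.

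Choose $R>0$ with $\nu\{0<\|G_0\|<R\}\le1/4$. Choose $\rho$ so small that every successful trajectory with $\|G_0\|\ge R$ satisfies, before its final update,
$$\|G_k\|\ge R/2,\qquad\|\Phi^\omega(G_k)\|\le R/(2a).$$
The final update $S^{-1}G$ has norm at most $\|G\|/a$. By Fubini's theorem, fix $\omega$ for which $\Phi^\omega$ succeeds $\nu$-almost surely.

Apply Fact 2 to $\Phi^\omega$, with $\epsilon=1/4$ and with the sum of the distributions of $G_0,\dots,G_{K_0-1}$ as the measure. Project the value of the resulting continuous map onto the ball of radius $\|G\|/a$. The new gain is continuous and vanishes at zero. With probability at least $1/2$, either $G_0=0$ or the new gain agrees with $\Phi^\omega$ along a successful trajectory. This proves (11).

Choose $T>K_0$ with
$$(1+b/a)^{K_0}(1-a/b)^{T-K_0}\le1/2.$$
A round consists of $K_0$ steps with a gain satisfying (11), followed by $T-K_0$ steps with the gain $G/b$. Steps of the first kind multiply $\|G\|$ by at most $1+b/a$, and steps of the second kind by at most $1-a/b$. This proves part 1.

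For round $j+1$, take $\nu$ to be the distribution of $(S,G_{jT})$ under $\mu$, conditioned on $G_{jT}\neq0$. If that event has probability zero, take any $\nu$. These measures depend only on $\mu$ and the earlier gains, so all gains are fixed in advance. Each round at least halves the probability of a nonzero state, which proves part 2. ∎

### Proof of Theorem 3

*The recursion (4) and case 1.* The argument follows the pattern of saddle-avoidance proofs [17]. At a point of differentiability, $\det(I-\gamma DF_k(v))$ is a nonzero polynomial in $\gamma$ of degree at most $p$. Each such $v$ therefore belongs to at most $p$ of the sets
$$Q_\gamma=\{v:\det(I-\gamma DF_k(v))=0\}.$$
In any ball, the measures of these sets sum to at most $p$ times the volume. So only countably many $Q_\gamma$ have positive measure. Discard these values of $\gamma$, for every $k$.

For any other $\gamma$, the map $\Gamma_k=\mathrm{id}-\gamma F_k$ has an invertible derivative a.e. The points where it does form a countable union of sets, on each of which $\|\Gamma_kv-\Gamma_kv'\|\ge c\|v-v'\|$ for some $c>0$. On each such set the inverse is Lipschitz. Preimages of null sets are therefore null. Pulling back $\{0\}$ repeatedly proves the assertion about (4).

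For case 1, take $F_k=S_0\Phi_k$. On each ray $\{\gamma S_0\}$, all but countably many matrices have a null set of terminating initial errors. Fubini's theorem in polar coordinates finishes this case.

*Case 2.* It suffices to treat $n=2$, since a one-output law can be applied to each of two columns. Write $S=O\operatorname{diag}(s)O^T$, with $O$ orthogonal, $s\in J^N$ and $J=[a,b]$. Replacing $G$ by $O^TG$ preserves local Hölder continuity of the gains. By Fubini's theorem, it suffices to treat $S=\operatorname{diag}(s)$ for a.e. $s\in J^N$.

*Step 1: one row.* Fix $R\ge1$. For a Borel function $f:\mathbb R^2\times J\to[0,1]$ and $\|x\|\le R$, let $\mathcal M_rf(x)$ be the supremum, over $\|v\|\le R$, of the average of $f$ on the tube
$$T_r(x,v)=\{(z,s):s\in J,\ \|z-x+sv\|\le r\}.$$
Put $\mathcal M_rf(x)=0$ for $\|x\|>R$. We claim that for each $c>0$ there is $c'>0$ such that, for small $r$,
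$$\int f\le r^c\quad\Longrightarrow\quad\int\mathcal M_rf\le r^{c'}.\tag{12}$$

Take $\kappa$ from Lemma 1 with $\eta=c/2$. Define $\lambda$ by $\lambda^{\kappa+1}=r^{c/4}$, and let $Y=\{f\ge\lambda\}$. Then $|Y|\le r^c/\lambda$.

For a large constant $C$, choose a maximal $Cr$-separated set $x_1,\dots,x_q$ in $\{\mathcal M_rf>2\lambda\}$. That level set has area $O(qr^2)$. Each $x_i$ has a tube $T_r(x_i,v_i)$ of which $Y$ fills at least the fraction $\lambda$.

The map $(z,s)\mapsto(z/s,1/s)$ is bi-Lipschitz on a fixed bounded region containing these tubes. It sends the axis of the $i$-th tube into a line with direction $(x_i,1)$. After a fixed dilation, the images lie in unit tubes in the unit ball, of radius comparable to $r$. Their directions are separated as Lemma 1 requires if $C$ is large, and the image of $Y$ fills a fraction of each that is at least a constant times $\lambda$.

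Lemma 1 now gives $qr^2=O(r^{-c/2}\lambda^{-\kappa}|Y|)=O(r^{c/4})$. Hence $\int\mathcal M_rf=O(\lambda+r^{c/4})$, which proves (12).

*Step 2: all rows.* Let $X=\mathbb R^{N\times2}\times J^N$, and let $E_r$ denote the $r$-neighborhood in $X$ of a set $E$. Call a bounded set $E$ *thin* if $|E_r|=O(r^c)$ as $r\to0$, for some $c>0$. For a locally Hölder gain $\Phi$, put
$$\Psi(G,s)=(G-\operatorname{diag}(s)\Phi(G),\,s).$$
We claim that if $E$ is thin and $B$ is bounded, then for some $c_*>0$,
$$|B\cap\Psi^{-1}(E_r)|=O(r^{c_*}).\tag{13}$$

Choose $R$ to bound the rows of $G$ and of $\Phi(G)$ on $B$. Let $f_0$ be the indicator of $E_{(1+\sqrt N)r}$. Obtain $f_i$ from $f_{i-1}$ by applying $\mathcal M_r$ in the variables (row $i$, $s_i$), with the other variables fixed. These functions take values in $[0,1]$ and have uniformly bounded supports.

Suppose that $\int f_{i-1}\le r^c$. Outside a set of the other variables of measure at most $r^{c/2}$, the integral in (row $i$, $s_i$) is at most $r^{c/2}$. By (12), $\int f_i$ is again bounded by a positive power of $r$. Thus $\int f_N=O(r^{c_*})$ for some $c_*>0$.

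For fixed $G$, choose the $i$-th tube to have $v$ equal to row $i$ of $\Phi(G)$. Then $f_N(G)$ is at least the average of $f_0$ over the product of these tubes. This average is at least the fraction of $s\in J^N$ for which $\Psi(G,s)\in E_r$. Integrating over $G$ proves (13).

*Step 3: iteration.* On $B_1$, the map $\Psi$ is Hölder, say with exponent $\alpha$ and constant $L$. For $\delta\le1$,
$$(B\cap\Psi^{-1}(E))_\delta\subset B_1\cap\Psi^{-1}(E_{L\delta^\alpha}).$$
By (13), $B\cap\Psi^{-1}(E)$ is thin.

The set $\{0\}\times J^N$ is thin. Trajectories from a bounded set remain bounded over any finite horizon. Pulling back $k$ times shows that the initial pairs in a bounded set with $G_k=0$ form a thin set, which is null. A countable union completes the proof. ∎

### Proof of Theorem 4

*Part 1.* This is a conditioning argument of the kind used for matrix-vector query bounds [18]. Draw $(S,G_0)$ from a positive density. Let $U_k$ be the update at time $k$, and let $V_k$ be the span of the columns of $U_0,\dots,U_{k-1}$.

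The history $G_0,\dots,G_k$ determines $U_k$, $V_{k+1}$ and the restriction of $S$ to $V_k$. Given this history, $S$ has a density on the affine space of symmetric matrices with that restriction. This follows by induction from Fubini's theorem, because the next observation is an affine function of $S$.

Let $g$ be the first column of $G_0$, and let $\theta=S^{-1}g$. Almost surely $\theta\notin V_0=\{0\}$. Suppose that $V_k\ne\mathbb R^N$ and $\theta\notin V_k$. Block elimination shows that the component of $\theta$ in $V_k^\perp$ is $\Sigma^{-1}\tilde g$. Here $\tilde g\neq0$ is determined by the history, and the Schur complement $\Sigma$ has a conditional density. The map $\Sigma\mapsto\Sigma^{-1}\tilde g$ is a submersion, so this component has a conditional density too.

Two conclusions hold almost surely. First, $\theta\notin V_{k+1}$ unless $V_{k+1}=\mathbb R^N$. Second, $\theta$ differs from the first column of $U_0+\dots+U_k$, so $G_{k+1}\ne0$. By induction, $G_{k+1}=0$ almost surely requires $V_k=\mathbb R^N$, and hence $nk\ge N$.

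*Part 2.* Suppose that $G_2=0$ on a set of positive measure. The pairs in this set with $\Phi_0(G_0)=0$ form a null set, since each $G_0\neq0$ then admits at most one value of $S$.

Elsewhere, $S\mapsto G_1$ is a nonconstant affine map for each $G_0$. The successful pairs $(G_0,G_1)$ with $G_1\ne0$ therefore have positive area. For each of them, $S=\chi(G_1)$, where $\chi(z)=z/\Phi_1(z)$. Thus the point $(G_0,\Phi_0(G_0))$ lies on the line
$$\{(\xi,\upsilon):\xi-\chi(G_1)\upsilon=G_1\}.$$
Distinct values of $G_1$ give distinct lines. A planar set of positive area contains the four corners of a nondegenerate axis-parallel rectangle. Two distinct points would then lie on two distinct lines, which is impossible. ∎

## References

[1] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," *Proc. IEEE CDC*, 2010.

[2] F. Tatari, M. Mazouchi, and H. Modares, "Fixed-time system identification using concurrent learning," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, 2023.

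[3] D. E. Ochoa and J. I. Poveda, "Prescribed-time and hyperexponential concurrent learning with partially corrupted datasets: A hybrid dynamical systems approach," arXiv:2502.11303.

[4] F. Tatari, C. Panayiotou, and M. Polycarpou, "Nonlinear discrete-time system identification without persistence of excitation: Finite-time concurrent learning methods," arXiv:2112.07765.

[5] F. Tatari and H. Modares, "Deterministic and stochastic fixed-time stability of discrete-time autonomous systems," arXiv:2202.11225.

[6] R. Ortega, A. Bobtsov, and N. Nikolaev, "Parameter identification with finite-convergence time alertness preservation," arXiv:2012.00369.

[7] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534.

[8] O. Nikodym, "Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles," *Fund. Math.*, vol. 10, 1927.

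[9] R. O. Davies, "On accessibility of plane sets and differentiation of functions of two real variables," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[10] K. J. Falconer, "Sets with prescribed projections and Nikodym sets," *Proc. London Math. Soc.*, vol. 53, 1986.

[11] D. G. Larman, "A compact set of disjoint line segments in $E^3$ whose end set has positive measure," *Mathematika*, vol. 18, 1971.

[12] L. Ambrosio, B. Kirchheim, and A. Pratelli, "Existence of optimal transport maps for crystalline norms," *Duke Math. J.*, vol. 125, 2004.

[13] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[14] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655.

[15] Y. Fu and S. Gan, "On Kakeya maps with regularity assumptions," arXiv:2009.09108.

[16] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

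[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[18] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.
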